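# Asymptotically Exact Bounds on the Likelihood of a Preference DAG in Deterministic Quasi-Polynomial Time, for Weight Ratios up to polylog(n)/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic bounds on the probability that a multinomial logit (MNL) ranking of $n$ products is consistent with a directed acyclic graph (DAG). Let $\Delta$ be the largest ratio of the weight of a product to the weight of a product preferred to it, and let $\ell$ be the size of the largest reachability set. Jagabathula, Mitrofanov and Vulcano (2022) give closed-form bounds whose ratio tends to one when $\Delta=o(n^{-2})$. We compute bounds with ratio $1+\varepsilon$ in deterministic time exponential in a polynomial of $1+\ell\Delta$ and $\log(n/\varepsilon)$. This is quasi-polynomial whenever $\ell\Delta$ is polylogarithmic, with no restriction on degrees or height. In particular, it covers every DAG with $\Delta\le \mathrm{polylog}(n)/n$. We also prove that an extension to $\Delta=n^{-1+\gamma}$, for any fixed $\gamma>0$, would give a deterministic quasi-polynomial approximation scheme for counting the linear extensions of all partial orders.

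*Key words:* multinomial logit, Plackett–Luce model, partial orders, deterministic approximate counting

## 1. Introduction

Purchase histories reveal only part of a customer's preferences, and that part is naturally recorded as a DAG $D$. Estimation and prediction then depend on the probability $\lambda(D)$ that a random ranking agrees with $D$. Under the MNL model this probability is #P-hard to compute, even with equal weights (Brightwell and Winkler 1991).

Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, bound $\lambda(D)$ from below by a product formula $\tilde\lambda(D)$ and from above by the likelihood of a forest $\bar D\subseteq D$. Their Propositions 1–3 give

$$\tilde\lambda(D)\le\lambda(D)\le\lambda(\bar D),\qquad \log\frac{\lambda(\bar D)}{\tilde\lambda(D)}\le p\log(1+\ell\Delta).\tag{1}$$

Here $p$ counts the nodes that can reach a node of in-degree at least two. The guarantee vanishes when $p\ell\Delta\to0$, which for a general DAG means $\Delta=o(n^{-2})$.

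A sharper analysis of the same bounds cannot widen this range. Suppose that each of $m$ products of weight 1 is preferred to each of $m$ products of weight $\Delta$. Then

$$\lambda(D)=\prod_{j=1}^m(1+m\Delta/j)^{-1},\qquad \tilde\lambda(D)=(1+m\Delta)^{-m}.$$

At $\Delta=m^{-2}$ their ratio tends to $e$. At $\Delta=m^{-1}$ they equal $1/(m+1)$ and $2^{-m}$.

### 1.1. Summary of results

- *Bounds of any prescribed accuracy.* We replace the condition $p\ell\Delta\to0$ by $\ell\Delta\le\mathrm{polylog}(n)$. In this range we compute bounds with ratio $1+1/n$ in deterministic quasi-polynomial time (Proposition 1 and Corollary 1).
- *Purchase probabilities and linear extensions.* The same holds for purchase probabilities when the merged DAG satisfies the condition. With equal weights, it covers every partial order in which each element has polylogarithmically many successors, however many predecessors it has.
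- *A barrier at exponent $-1$.* Two-level DAGs with $\Delta\le n^{-1+\gamma}$ already encode the approximate counting of linear extensions of arbitrary partial orders (Proposition 2).

The price of the wider range is running time. The bounds in (1) are explicit formulas, whereas ours take quasi-polynomial time with a large exponent.

### 1.2. Related literature

The closest work is JMV. With equal weights, their lower bound is the inequality of Björner and Wachs (1989). Khetan and Oh (2018) and Ma et al. (2022) obtain tractable surrogates by replacing the DAG with ordered partitions, which discards some of its comparisons.

Randomized algorithms for volume and log-concave integration (Dyer et al. 1991, Applegate and Kannan 1991) estimate $\lambda(D)$ without a condition on $\Delta$. Their answers are correct only with high probability. Like JMV, we seek bounds that are always valid.

For equal weights, the entropy bound of Kahn and Kim (1995) gives a deterministic factor $e^{n}$, and Oka (2026) counts exactly in time $O^*(1.791^n)$. Gamarnik and Smedira (2023) and Bencs and Regts (2024) give deterministic schemes for the volume of truncated independent set polytopes of bounded-degree graphs. Yin and Zhang (2026) remove degree restrictions for several spin systems. Their general theorem needs every value of a variable to violate its constraints with small probability, which fails for precedence constraints. We know of no published deterministic quasi-polynomial scheme that covers our range.

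Our proof borrows several ideas.

- The increments in Lemma 1 are the transfer map of Stanley (1986).
- Working with the posterior mean after adding Gaussian noise is familiar from stochastic localization (Eldan 2013).
- Splitting an instance into small components is central to Moitra (2019).
- Our generator, a sum of Gaussians with limited independence, is that of Kane (2011). We analyze it by replacing one summand at a time under a smooth cutoff, as do Kane (2011) and Kelley and Meka (2022).
- Projected Langevin dynamics were studied by Bubeck et al. (2018).

## 2. Preliminaries on DAGs

Let $D$ be a DAG on $n\ge2$ products with positive rational weights $v_a$. Following JMV, $\Psi(a)$ is the set of nodes reachable from $a$, and $\Theta(a)$ is the set of nodes that reach $a$. Both sets contain $a$. We write $a\prec b$ if $b\in\Psi(a)\setminus\{a\}$, and then call $a$ a predecessor of $b$ and $b$ a successor of $a$. The *comparability graph* joins all such pairs. Define

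$$\ell=\max_a|\Psi(a)|,\qquad \Delta=\max_{a\prec b}\frac{v_b}{v_a},\qquad h_a=\sum_{b\in\Psi(a)}v_b,\qquad \kappa(D)=\max_a\frac{h_a}{v_a}\le1+\ell\Delta .$$

In this notation $\tilde\lambda(D)=\prod_a v_a/h_a$. Deleting nodes means restricting $\prec$ to the remaining ones. It never increases $\kappa(D)$.

An MNL ranking lists independent exponential clocks of rates $v_a$ in increasing order. Thus $\lambda(D)$ is the probability that the vector of clocks lies in the cone

$$K=\{x\in(0,\infty)^n: x_a\le x_b\text{ whenever }a\prec b\}.$$

We let $X$ denote this vector *conditioned* on $K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. We use three standard facts.

**Fact 1 (Holley's inequality; Karlin and Rinott 1980).** If probability densities $f,g$ on $\mathbb R^n$ satisfy $f(u)g(u')\le f(u\wedge u')g(u\vee u')$ for all $u,u'$, then $g$ stochastically dominates $f$.

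**Fact 2 (Prékopa 1973).** If $\pi$ has a log-concave density, then $s\mapsto\log\pi(\|u-y\|\le s)$ is concave for every $y$.

**Fact 3.** Let $u$ have density proportional to $e^{-V}$ on a convex subset of $\mathbb R^d$, on which $\nabla^2V\succeq\sigma^{-2}I$ and $V$ attains its minimum. Then $\mathrm{Cov}(u)\preceq\sigma^2I$ (Brascamp and Lieb 1976). Moreover, for every $u^0$ in the set and every $s\geq 0$,

$$\Pr\big(|u-u^0|>\sigma^2|\nabla V(u^0)|+\sigma(\sqrt d+s)\big)\le e^{-s^2/2}.$$

For the last inequality, strong convexity places the mode within $\sigma^2|\nabla V(u^0)|$ of $u^0$. Along each ray from the mode, the density is a Gaussian of variance $\sigma^2$ centered at the mode, multiplied by a nonincreasing function. The distance to the mode is therefore stochastically dominated by the norm of a $N(0,\sigma^2I_d)$ vector.

## 3. Bounds on the likelihood of a DAG

Our main result depends on the DAG only through $n$ and $\kappa(D)$.

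**Proposition 1.** *There are an absolute constant $c$ and a deterministic algorithm that, given $D$, its weights and $\varepsilon\in(0,1/2]$, returns numbers $\lambda^-$ and $\lambda^+$ with*

$$\lambda^-\le\lambda(D)\le\lambda^+\le(1+\varepsilon)\lambda^-.$$

*Its running time is $\exp\{c\,(\kappa(D)\log(n/\varepsilon))^c\}$ times a polynomial in the input length.*

For an offer set $S$ and $a\in S$, let $C(a,S)$ consist of the edges from $a$ to the other members of $S$. When the merged graph $D\cup C(a,S)$ is acyclic, the purchase probability is $f(a,S,D)=\lambda(D\cup C(a,S))/\lambda(D)$. Otherwise it is zero.

**Corollary 1.** *Lower and upper bounds with ratio at most $1+1/n$ can be computed in deterministic quasi-polynomial time for:*

1. *$\lambda(D)$, if $\ell\Delta\le(\log n)^{O(1)}$, and in particular if $\Delta\le(\log n)^{O(1)}/n$;*
2. *$f(a,S,D)$, if the merged DAG satisfies $\ell\Delta\le(\log n)^{O(1)}$;*
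3. *the number of linear extensions of a partial order with $\ell\le(\log n)^{O(1)}$.*

The corollary is immediate, because merging cannot decrease $\kappa$, and because equal weights give $\kappa(D)=\ell$ and exactly $n!\,\lambda(D)$ linear extensions. Part 2 extends the range of asymptotic exactness in Proposition 4 of JMV. Part 3 includes the incidence posets of all graphs, with each edge preceding its two endpoints. Exact counting is #P-complete for these (Dittmer and Pak 2020).

The next result shows what an improvement of the exponent $-1$ in part 1 would require. Call a DAG *two-level* if it has no directed path with two edges.

**Proposition 2.** *Fix $\gamma\in(0,1)$. Suppose that $\lambda(D)$ can be approximated within a factor of two in deterministic quasi-polynomial time for all two-level DAGs with $\Delta\le n^{-1+\gamma}$. Then the number of linear extensions of every partial order on $m$ elements can be approximated within a factor $1+\varepsilon$ in deterministic time quasi-polynomial in $m/\varepsilon$.*

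This is a reduction and does not prove impossibility. To our knowledge, its conclusion is an open problem.

## 4. Technical results

We reduce $\lambda(D)$ to one-dimensional marginals of $X$ and compute those in three steps. First, comparable products with nearly equal clocks form only small clusters. Second, after Gaussian smoothing, the Langevin drift is nonexpansive in the maximum norm and is locally close to an analytic function. Third, these properties let us drive the dynamics with few random bits, which we enumerate.

### 4.1. Distribution of the clocks

We start with two tail bounds that do not involve degrees.

**Lemma 1.** *Let $\kappa\ge\kappa(D)$ and $s>0$.*

1. *For every set of nodes $B$, $\Pr(X_b\le s\text{ for all }b\in B)\le\prod_{b\in B}(h_bs)$.*
2. *$\Pr(X_b>\kappa^2s/h_b\text{ for some }b)\le ne^{-s}$.*

**Proof of Lemma 1:** Put $Z_b=X_b-\max_{a\prec b}X_a$, where an empty maximum is zero. Up to null sets, this is a volume-preserving bijection from $K$ to the positive orthant. Its inverse expresses $X_b$ as the largest sum of increments along a chain ending at $b$.

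Raising $Z_a$ by $s$ raises $X_a$ by $s$, raises the clock of each successor by at most $s$, and changes no other clock. Hence the conditional density $f$ of $Z_a$ given the other increments satisfies

$$e^{-h_as}\le f(z+s)/f(z)\le e^{-v_as}.$$

Integrating the first inequality over $s$ gives $f\le h_a$. Since $X_b\ge Z_b$, part 1 follows.

Integrating the second inequality over $z$ gives $\Pr(Z_a>s/v_a)\le e^{-s}$. So, with probability at least $1-ne^{-s}$, every $Z_a$ is at most $\kappa s/h_a$. If $a\prec b$, then $h_b\le h_a-v_a\le(1-1/\kappa)h_a$. Summing a geometric series along a chain proves part 2. $\square$

Until the end of Section 4.3, we fix an integer $\kappa\ge2$ and a rational $\delta\in(0,1/2)$, and assume

$$\kappa(D)\le\kappa,\qquad v_a\ge\delta\ \text{ and }\ h_a\le1\quad\text{for all }a.\tag{2}$$

The last two assumptions are removed in Section 4.4. We also fix a node $a^*$ and a rational $t>0$. Our goal is to compute $\Pr(X_{a^*}\le t)$ within $O(\delta)$.

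Let $L$ be an even integer between $c_0\log(n\kappa/\delta)$ and twice that value, where $c_0$ is a large absolute constant. Set

$$A=\frac1{72\kappa^3L^3},\qquad R=\frac{A}{200L^2},\qquad R'=60LR,\qquad \rho=\frac RL .$$

A positive quantity is *moderate* if it and its reciprocal are at most $(\kappa L)^{O(1)}$. A quantity is *negligible* if it is at most $(n\kappa L/\delta)^{O(1)}2^{-L}$. The implied constants never depend on $c_0$. We can therefore choose $c_0$ so that every negligible quantity below is at most $\delta$.

We change variables to $U_a=X_a^{1/L}$. The density of $U$ on $K$ is proportional to $\exp(-\sum_a\phi_a(u_a))$, where $\phi_a(u)=v_au^L-(L-1)\log u$. Let $\bar u_a$ be $(\kappa^2L/h_a)^{1/L}$ rounded up to a multiple of $1/L$. Then $1\le\bar u_a\le3$, and $\bar u_a\le\bar u_b$ whenever $a\prec b$. We have

$$\phi_a''\ge1\ \text{ on }(0,\infty),\qquad |\phi_a'|\le40\kappa^2L^2\ \text{ on }[1/4,\ \bar u_a+1/L].\tag{3}$$

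For the first bound, write $\phi_a''=(L-1)(Lv_au^L+1)/u^2$ and treat $u\le e$ and $u>e$ separately, using $v_a\ge\delta$. For the second, $v_au^L\le e^2\kappa^2L$ on the stated interval.

Let $\mathcal G$ be the family of affine functions

$$\tfrac13-y_a,\qquad y_a-\bar u_a,\qquad \tfrac12(y_a-y_b)\ \ (a\prec b),\qquad \frac1{2L}\Big(A-\sum_{(a,b)\in\mathcal T}(y_b-y_a)\Big).$$

Here $\mathcal T$ ranges over the trees with $L$ nodes in the comparability graph, with each edge written so that $a\prec b$. There are at most $n^{2L}$ functions, and each is 1-Lipschitz in the maximum norm. Define the polytope

$$\mathcal P(s)=\{y:g(y)\le s\text{ for all }g\in\mathcal G\}.$$

**Lemma 2.** *The probability that $U\notin\mathcal P(0)$ is negligible.*

**Proof of Lemma 2:** Let $\mathcal E$ be the event that $e^{-L}<X_b\le\kappa^2L/h_b$ for all $b$. By Lemma 1 it fails with probability at most $2ne^{-L}$. On $\mathcal E$, all clocks are at most $e^L$, and only the tree constraints can be violated.

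Put $\alpha=6LA$. For $s>0$, let $I_s=\{b:s<X_b\le(1+3\alpha)s\}$.

*Claim:* The probability that $\mathcal E$ holds and $I_s$ contains a connected set of $L$ nodes of the comparability graph is at most $n2^{-L}$.

*Proof.* Condition on $W=\{b:X_b>s\}$, which is closed under successors. By memorylessness, $(X_b-s)_{b\in W}$ is distributed as the conditioned clock vector of the DAG restricted to $W$. We need only consider sets $W$ in which every $h_b\le\kappa^2L/s$, since otherwise $\mathcal E$ fails. With $q_b=3\alpha sh_b$, every $a\in W$ then satisfies

$$q_a\le\frac1{4\kappa L},\qquad \sum_{b\in\Psi(a)}q_b\le\kappa q_a\le\frac1{4L}.$$

Suppose that $I_s$ has a component $\Gamma$ with at least $L$ nodes. Since $I_s$ is closed under predecessors within $W$, so is $\Gamma$. Choose $b_1\in\Gamma$ and write $B_j=W\cap\bigcup_{i\le j}\Theta(b_i)$. While $|B_j|<L$, choose $b_{j+1}\in\Gamma\setminus B_j$ comparable to a node of $B_j$. It must be a *successor* of that node, because $B_j$ is closed under predecessors within $W$.

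Fix a sequence $b_1,\dots,b_j$ that this procedure could produce. Its nodes are distinct and $|B_j|\ge L$. By Lemma 1, the probability that $B_j\subseteq I_s$ is at most

$$\prod_{b\in B_j}q_b\le2^{-L}\prod_{i\le j}(2q_{b_i}).$$

The sum of $2q_{b_1}$ over $b_1$ is at most $n/2$. Given the earlier choices, the sum of $2q_{b_{i+1}}$ is at most $2L/(4L)=1/2$. Summing over sequences of all lengths proves the claim.

Now suppose that $\mathcal E$ holds and a tree constraint fails. The values $U_a$ on the tree differ by less than $A$ and are at least $1/3$. The corresponding clocks thus have ratios at most $(1+3A)^L\le1+\alpha$. So the tree lies in $I_s$ for some $s=e^{-L}(1+\alpha)^i$ with $0\le i\le4L/\alpha$. A union bound completes the proof. $\square$

### 4.2. Gaussian smoothing

Let $\nu$ be the density of $Y=U+\rho G$, where $G$ is an independent standard Gaussian vector. Given $Y=y$, the law $\pi_y$ of $U$ has density on $K$ proportional to $e^{-V_y}$, where

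$$V_y(u)=\frac{|u-y|^2}{2\rho^2}+\sum_a\phi_a(u_a).$$

Let $T(y)$ be the mean of $\pi_y$, and let $H(y)=\pi_y(u_{a^*}^L\le t)$. Then

$$\rho^2\nabla\log\nu(y)=T(y)-y,\qquad \mathbb E H(Y)=\Pr(X_{a^*}\le t).$$

For a box $Q$ that meets $K$ in positive volume, define $\pi_y^Q$, $T^Q$ and $H^Q$ by conditioning $\pi_y$ on $Q$.

**Lemma 3.** *The maps $T$ and $T^Q$ are 1-Lipschitz in the maximum norm. The Jacobian of $T$ is symmetric, with eigenvalues in $[0,1/(1+\rho^2)]$. Also, $|\nabla H|\le1/\rho$.*

**Proof of Lemma 3:** We treat $T$ as the case $Q=\mathbb R^n$. Let $s=\|y'-y\|$. We apply Fact 1 with $f$ the density of $\pi^Q_{y'}$ and $g$ the density of $\pi^Q_y$ translated by $s\mathbf 1$.

The order constraints define a sublattice that is invariant under this translation, so it suffices to check each coordinate. Let $\psi$ be $e^{-\phi_a}$ restricted to the positive part of the $a$th side of $Q$. For $u>u'$, log-concavity gives $\psi(u)\psi(u'-s)\le\psi(u')\psi(u-s)$. The Gaussian factors satisfy the corresponding inequality because $y'_a\le y_a+s$. Hence $T^Q(y')\le T^Q(y)+s\mathbf 1$, and the first assertion follows by symmetry.

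The other assertions follow from Fact 3, (3), and the identities $\nabla T=\rho^{-2}\mathrm{Cov}(u)$ and $\nabla H=\rho^{-2}\mathrm{Cov}(u,\mathbb I[u_{a^*}^L\le t])$. $\square$

For $y\in\mathcal P(5R)$, let $Q(y)=y+[-R',R']^n$. The *blocks* of $y$ are the components of the graph that joins $a\prec b$ whenever $y_b-y_a\le2R'$.

**Lemma 4.** *Let $y\in\mathcal P(5R)$ and $Q=Q(y)$.*

1. *Every block has fewer than $L$ nodes, and $\pi^Q_{y'}$ is a product over the blocks for every $y'$.*
2. *If $\|y'-y\|\le R$, then $\|T(y')-T^Q(y')\|\le2^{-L}$ and $|H(y')-H^Q(y')|\le2^{-L}$.*
3. *For rational $y$, each coordinate of $T^Q(y)$ and the value $H^Q(y)$ can be computed within $2^{-L}$ in time $\exp\{(\kappa L)^{O(1)}\}$ times a polynomial in the input length.*

**Proof of Lemma 4:** A block with $L$ or more nodes would contain a tree on $L$ nodes with $\sum(y_b-y_a)\le2R'L=120L^2R$. Membership in $\mathcal P(5R)$ requires this sum to be at least $A-10LR$, which is larger. Inside $Q$, the order constraints between different blocks hold automatically. This proves part 1.

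For part 2, define

$$u^0_a=\min\Big\{\bar u_a,\ \max\big\{\tfrac13,\ \max_{b\in\Theta(a)}y_b\big\}\Big\}.$$

Then $u^0\in K$, and the constraints of $\mathcal P(5R)$ give $\|u^0-y\|\le10R$. By (3), $\rho^2\|\nabla V_{y'}(u^0)\|\le12R$.

Apply Fact 3 with $\sigma=\rho$ and $s=L$, either to a block factor of $\pi^Q_{y'}$ or to $\pi_{y'}$ itself. In dimension $d$, it shows that all coordinates are within $24R\sqrt d$ of those of $y$, except with probability $\theta=e^{-L^2/2}$.

Let $\varphi(s)=\log\pi_{y'}(\|u-y\|\le sR'/2)$. The block estimates give $\varphi(2)-\varphi(1)\le2n\theta$, and the estimate in dimension $n$ gives $\varphi(n)\ge-2\theta$. Since $\varphi$ is concave by Fact 2,

$$\varphi(2)\ge\varphi(n)-(n-2)\,2n\theta\ge-2n^2\theta.$$

Thus $1-\pi_{y'}(Q)\le2n^2\theta\le4^{-L}$, which proves the bound for $H$. For $T$, the error in coordinate $a$ is $|\mathrm{Cov}(u_a,\mathbb I_Q)|/\pi_{y'}(Q)\le2\rho\,2^{-L}$.

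For part 3, each block requires integrals over a polytope of dimension less than $L$ with $O(L^2)$ facets. The indicator in $H^Q$ adds one hyperplane. The polytope contains a cube of side $R/(2L)$, centered at the point obtained by adding $iR/L$ to the $i$th coordinate of $u^0$ in a topological order of the block. By (3), the log-density on it has a moderate Lipschitz constant. Riemann sums with mesh $\exp\{-(\kappa L)^{O(1)}\}$ therefore give the required accuracy. $\square$

### 4.3. Langevin dynamics with few random bits

Set $\tau=2L/\rho^2$, $N=\lceil9n\tau^3/\delta^4\rceil$ and $\eta=\tau/N$. A *noise path* is a sequence $w=(w_1,\dots,w_N)$ in $\mathbb R^n$, with $w_0=0$ and $\|w\|=\max_j\|w_j\|$. Together with a starting point $y_0$, it defines the trajectory

$$y_{j+1}=(1-\eta)y_j+\eta T(y_j)+w_{j+1}-w_j.\tag{4}$$

Lemma 3 has two consequences. First, the map $y\mapsto(1-\eta)y+\eta T(y)$ contracts Euclidean distances by the factor $1-\eta\rho^2/2$. Second, let $y'_j$ be the trajectory of $w+\omega$ from the same starting point. Then $\|y'_j-y_j-\omega_j\|$ grows by at most $2\eta\|\omega\|$ per step, so

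$$\max_j\|y'_j-y_j\|\le3\tau\|\omega\|.\tag{5}$$

The *Gaussian path* is $w_j=\sqrt2\rho B_{j\eta}$, where $B$ is a standard Brownian motion in $\mathbb R^n$.

**Lemma 5.** *Let $y_0\sim\nu$ and let $w$ be an independent Gaussian path. With probability $1-O(\delta)$, all $y_j$ lie in $\mathcal P(2R)$. Moreover, $|\mathbb EH(y_N)-\Pr(X_{a^*}\le t)|\le\delta$.*

**Proof of Lemma 5:** The Langevin diffusion $dY_s=(T(Y_s)-Y_s)\,ds+\sqrt2\rho\,dB_s$ with $Y_0=y_0$ is stationary with law $\nu$. Its drift is 1-Lipschitz in the Euclidean norm, and $\mathbb E|T(Y)-Y|\le\rho\sqrt n$ by Jensen's inequality. Hence $\mathbb E|Y_s-Y_{j\eta}|\le3\rho\sqrt{n\eta}$ for $s\in[j\eta,(j+1)\eta]$.

The recursion (4) does not amplify Euclidean errors, so

$$\mathbb E\max_j|y_j-Y_{j\eta}|\le3\tau\rho\sqrt{n\eta}\le\delta^2\rho.$$

By Lemma 2 and the Gaussian tail bound, all $Y_{j\eta}$ lie in $\mathcal P(R)$ except with negligible probability. Markov's inequality now gives the first assertion, and $|\nabla H|\le1/\rho$ gives the second. $\square$

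To transfer Lemma 5 to other noise, we use a smooth cutoff. With $\beta=2L^2/R$, let

$$\chi(y_0,\dots,y_N)=\Big(1+\sum_{j=0}^N\sum_{g\in\mathcal G}e^{\beta(g(y_j)-3R)}\Big)^{-1}.$$

This function is $\beta$-Lipschitz in the maximum norm. The sum has at most $e^{L^2}$ terms, so

$$\chi\ge1-e^{-L^2}\ \text{ if all }y_j\in\mathcal P(2R),\qquad \chi\le e^{-L^2}\ \text{ if some }y_j\notin\mathcal P(4R).\tag{6}$$

For fixed $y_0$, let $F(w)\in[0,1]$ denote either $\chi$ or $\chi\cdot H(y_N)$, evaluated on the trajectory (4). Define the moderate radii $r_1=\rho^2/(4LR')$ and $r=r_1^2/(32\tau^2)$. They satisfy $4\tau r\le r_1/2\le\min\{R,1/\beta\}$.

**Lemma 6.** *There is a negligible $\varepsilon_0$ such that, for every $y_0$ and $w$, some polynomial $P$ of degree less than $L$ satisfies*

$$|F(w+\omega)-P(\omega)|\le\varepsilon_0+5\,(2\|\omega\|/r)^L\quad\text{for all noise paths }\omega.$$

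**Proof of Lemma 6:** Let $y_j$ and $y'_j$ be the trajectories of $w$ and $w+\omega$. If some $y_j\notin\mathcal P(5R)$, then (5) and (6) give $F(w+\omega)\le e^{-L^2}$ for $\|\omega\|\le r$, and $P=0$ works. Assume therefore that all $y_j\in\mathcal P(5R)$, and put $Q_j=Q(y_j)$.

*Step 1: Complex extension of the drift.* If $a$ belongs to the block $B$ of $y_j$, Lemma 4 gives

$$T^{Q_j}_a(y_j+\zeta)-y_{j,a}=\frac{\mathbb E\,[(u_a-y_{j,a})\,e^{\xi}]}{\mathbb E\,[e^{\xi}]},\qquad \xi=\rho^{-2}\sum_{b\in B}\zeta_b(u_b-y_{j,b}),$$

with expectations under $\pi^{Q_j}_{y_j}$. For complex $\zeta$ with $\|\zeta\|\le r_1$, we have $|\xi|\le1/4$ and hence $|e^\xi-1|<0.3$. The ratio is then holomorphic, with modulus at most $2R'\le1$. Likewise, $H^{Q_N}(y_N+\zeta)$ is holomorphic with modulus at most 2.

Let $J_j(\zeta)=T^{Q_j}(y_j+\zeta)-T^{Q_j}(y_j)$. By Lemma 3, its linear part is a real matrix with absolute row sums at most 1. Cauchy's estimates for the higher-order terms give

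$$\|J_j(\zeta)\|\le\|\zeta\|+2\|\zeta\|^2/r_1^2\qquad\text{for }\|\zeta\|\le r_1/2.$$

*Step 2: Complex extension of the trajectory.* For complex $\omega$ with $\|\omega\|\le r$, set $\zeta_0=0$ and

$$\zeta_{j+1}=(1-\eta)\zeta_j+\eta J_j(\zeta_j)+\omega_{j+1}-\omega_j.$$

We show by induction that $e_j=\|\zeta_j-\omega_j\|\le3j\eta r$. The hypothesis implies $\|\zeta_j\|\le4\tau r\le r_1/2$. By Step 1,

$$e_{j+1}\le(1-\eta)e_j+\eta r+\eta(e_j+r)+2\eta(4\tau r)^2/r_1^2=e_j+3\eta r.$$

Define $\tilde F(\omega)$ by evaluating the formula for $F$ at the points $y_j+\zeta_j$, with $H^{Q_N}$ in place of $H$. Since $\beta\|\zeta_j\|\le1$, every exponential in $\chi$ has positive real part. Thus $\tilde F$ is holomorphic on $\|\omega\|<r$, and $|\tilde F|\le2$ there.

*Step 3: Comparison on real paths.* Let $\omega$ be real with $\|\omega\|\le r$. By (5), part 2 of Lemma 4 applies at both $y_j$ and $y'_j$. Together with Lemma 3, it shows that $\|y'_j-y_j-\zeta_j\|$ grows by at most $2\eta\,2^{-L}$ per step. This quantity is therefore negligible. The Lipschitz bounds on $\chi$ and $H$, and Lemma 4 at $y_N+\zeta_N$, now bound $|F(w+\omega)-\tilde F(\omega)|$ by a negligible $\varepsilon_0$.

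*Step 4: Truncation.* Let $P$ be the Taylor polynomial of $\tilde F$ of degree $L-1$. By Cauchy's estimates, the homogeneous part of $\tilde F$ of degree $i$ is bounded by $2(\|\omega\|/r)^i$. If $\|\omega\|\le r/2$, the remainder is at most $4(\|\omega\|/r)^L$. Otherwise $x=2\|\omega\|/r>1$, and

$$|F(w+\omega)-P(\omega)|\le1+2\sum_{i<L}(x/2)^i\le5x^L.\qquad\square$$

We now describe the generator. Let $M=\lceil64L^2/r^2\rceil$, which is moderate. A *seed* consists of $M$ polynomials of degree less than $L$ over the field with $2^L$ elements, so there are $2^{ML^2}$ seeds.

Evaluate the $i$th polynomial at $nN\le2^L$ distinct points, and read the values as integers $k^i_{j,a}\in\{0,\dots,2^L-1\}$. For a uniform seed these integers are uniform and $L$-wise independent, and the arrays for different $i$ are independent. With $\Phi$ the standard normal distribution function, let $\hat w$ be the following path, computed within $2^{-L}$:

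$$\hat w_{j,a}=\rho\sqrt{\frac{2\eta}{M}}\ \sum_{i=1}^M\sum_{j'=1}^{j}\Phi^{-1}\Big(\frac{k^i_{j',a}+1/2}{2^L}\Big).$$

**Lemma 7.** *For every $y_0$, the expectations of $F$ under $\hat w$ and under the Gaussian path differ by a negligible amount, uniformly in $y_0$.*

**Proof of Lemma 7:** Replace each constant $1/2$ by an independent uniform variable on $[0,1]$. By monotonicity of $\Phi^{-1}$ and the Gaussian tail bound, this changes each quantile by $O(\sqrt L\,2^{-L})$ in expectation. By (5), $F$ is Lipschitz with constant $3\tau(\beta+\sqrt n/\rho)$. So this replacement and the rounding both have a negligible effect.

The path is now a sum of $M$ independent paths. Each has the same joint moments up to order $L$ as the Gaussian path divided by $\sqrt M$, whose coordinates have variance at most $2\rho^2\tau/M=4L/M$. Since $L$ is even, a summand $\omega$ of either kind satisfies

$$\mathbb E\|\omega\|^L\le\sum_{j,a}\mathbb E\,\omega_{j,a}^L\le nN(4L^2/M)^{L/2}\le nN(r/4)^L.$$

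Replace the summands by Gaussian ones, one at a time. At each step, condition on the sum $w$ of the other summands and apply Lemma 6. The expectation of $P$ does not change, so that of $F$ changes by at most $2\varepsilon_0+10nN2^{-L}$. The total over $M$ steps is negligible. $\square$

We can neither sample $y_0$ from $\nu$ nor evaluate $T$ everywhere. Projecting onto $\mathcal P(4R)$ resolves both difficulties.

**Algorithm 1** Approximation of $\Pr(X_{a^*}\le t)$

1. Find a rational point $\hat y_0\in\mathcal P(4R)$ by linear programming.
2. For each seed and for $j=0,\dots,N-1$:
   - compute $\hat T$ with $\|\hat T-T(\hat y_j)\|\le2\cdot2^{-L}$ by Lemma 4;
   - take the Euclidean projection of $(1-\eta)\hat y_j+\eta\hat T+\hat w_{j+1}-\hat w_j$ onto $\mathcal P(4R)$;
   - round it to $L$ binary places to obtain $\hat y_{j+1}$.
3. Return the average over all seeds of $H(\hat y_N)$, evaluated by Lemma 4.

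**Lemma 8.** *Under (2), Algorithm 1 has error $O(\delta)$. Its running time is $\exp\{(\kappa L)^{O(1)}\}$ times a polynomial in the input length.*

**Proof of Lemma 8:** The polytope is nonempty by Lemma 2. Since $2^{-L}\le R$, all iterates lie in $\mathcal P(5R)$, where Lemma 4 applies. Each projection is a convex quadratic program with at most $n^{2L}$ rational constraints, solvable in time polynomial in its size (Kozlov et al. 1980). This gives the running time.

For the analysis only, draw $y_0\sim\nu$ independently of a uniform seed, and let $y_j$ follow (4) with noise $\hat w$. Lemmas 5 and 7 and (6) give

$$\mathbb E\chi\ge1-O(\delta),\qquad \mathbb E[\chi H(y_N)]=\Pr(X_{a^*}\le t)+O(\delta).$$

It follows that $\mathbb EH(y_N)=\Pr(X_{a^*}\le t)+O(\delta)$. By (6), it also follows that all $y_j$ lie in $\mathcal P(4R)$ with probability $1-O(\delta)$.

On that event the projection fixes each $y_{j+1}$. Since projections are nonexpansive,

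$$|\hat y_{j+1}-y_{j+1}|\le(1-\eta\rho^2/2)\,|\hat y_j-y_j|+3\sqrt n\,2^{-L}.$$

The initial distance is at most $3\sqrt n$, and $N\eta\rho^2/2=L$. Hence $|\hat y_N-y_N|$ is negligible, and so is $|H(\hat y_N)-H(y_N)|$. The complementary event contributes $O(\delta)$. $\square$

### 4.4. Proofs of the propositions in Section 3

**Proof of Proposition 1:** Call a node a *source* if it has no predecessor. For a source $b$, put $\mu_b(D)=v_b\lambda(D-b)/\lambda(D)\ge v_b$, where the empty DAG has likelihood 1. Conditioning on the top-ranked product gives

$$\sum_{b\text{ source}}\mu_b(D)=\sum_bv_b.\tag{7}$$

The density of $X_b$ at $s$ is $\mu_b(D)e^{-v_bs}$ times the probability, in $D-b$, that all successors of $b$ have clocks above $s$. Translating those clocks by $s$ shows that this probability is at least $e^{-(h_b-v_b)s}$. Therefore

$$e^{-h_bs}\le\frac{\Pr(X_b\le s)}{s\,\mu_b(D)}\le1.\tag{8}$$

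Let $\kappa=\lceil\kappa(D)\rceil+1$, let $t$ be a small constant multiple of $\varepsilon/n$, and let $\delta=t^2/(n\kappa^2)$. Choose a node $a$ that maximizes $h_a$. It is a source. Rescale the weights so that $h_a=1$, and hence $v_a\ge1/\kappa$.

Obtain $D'$ by deleting every node $b$ with $h_b<\kappa\delta$. The deleted set is closed under successors and has total weight at most $n\kappa\delta$. The DAG $D'$ contains $a$ and satisfies (2).

*Claim:* $0\le\mu_a(D)-\mu_a(D')\le n\kappa\delta$.

*Proof.* Under $D$, the density of the surviving clocks is proportional to their density under $D'$ times the probability that the deleted clocks satisfy their constraints. This factor is nonincreasing in the surviving clocks. By Fact 1, those clocks are stochastically smaller under $D$. Letting $s\to0$ in (8) gives $\mu_b(D)\ge\mu_b(D')$ for every source $b$ of $D'$, each of which is also a source of $D$. By (7), these differences sum to at most the deleted weight. This proves the claim.

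If $D'$ is a single node, then $\mu_a(D')=v_a$. Otherwise, apply Lemma 8 to $D'$ with $a^*=a$ and divide the result by $t$. By (8), the claim, and $\mu_a\ge1/\kappa$, we obtain $\mu_a(D)$ with relative error

$$O(t+\kappa\delta/t+n\kappa^2\delta)=O(t).$$

This determines $\lambda(D)/\lambda(D-a)$ to the same relative accuracy. Repeat on $D-a$ until no node remains. The product $\hat\lambda$ of the $n$ estimates is within a factor $1+\varepsilon/3$ of $\lambda(D)$, provided the constant in $t$ is small enough. Return $\lambda^\pm=\hat\lambda\,(1+\varepsilon/3)^{\pm1}$. Since $L=O(\log(n\kappa/\varepsilon))$ in every call, the running time is as stated. $\square$

The last proof replaces each element by many copies. Blow-ups of this kind were used for exact counting at height two by Dittmer and Pak (2020) and Arenas et al. (2026). Here the reduction must preserve approximation.

**Proof of Proposition 2:** Let $\preceq$ be a partial order on $\{1,\dots,m\}$ with $E$ linear extensions. The ratio $E/m!$ is multiplicative under disjoint unions. It therefore suffices to approximate it within a constant factor, since we can apply that approximation to $O(1/\varepsilon)$ copies and take a root.

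Let $k=36m^6$ and $q=(2mk)^{\lceil1/\gamma\rceil}$. For each $i$, create $k$ upper products of weight 1 and $kq$ lower products of weight $1/q$. Whenever $j\preceq i$, draw an edge from each upper product of $j$ to each lower product of $i$. This two-level DAG has $n=mk(q+1)\le q^{1+\gamma}$ nodes, so $\Delta=1/q\le n^{-1+\gamma}$.

Let $Z_i$ be the largest unconditioned clock among the upper products of $i$. Then

$$\lambda(D)=\mathbb E\prod_i\exp\big(-k\max_{j\preceq i}Z_j\big),\qquad \mathbb Ee^{-kZ_i}=\binom{2k}{k}^{-1}.$$

Tilting each $Z_i$ by $e^{-kZ_i}$ gives

$$\binom{2k}{k}^m\lambda(D)=\mathbb E\exp\Big\{-k\sum_i\big(\max_{j\preceq i}Z_j-Z_i\big)\Big\},\tag{9}$$

where the $Z_i$ are now independent with common density

$$g(z)=k\binom{2k}{k}(1-e^{-z})^{k-1}e^{-(k+1)z}\le3\sqrt k.$$

The permutation that sorts the $Z_i$ is uniform and independent of the sorted values. Call a position $s<m$ *bad* if the first $s$ elements are not closed under predecessors. The linear extensions are the permutations with no bad position, and each contributes exactly $1/m!$ to (9).

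Consider a permutation with $b$ bad positions. The sum in (9) is at least the sum of the gaps between consecutive sorted values at those positions. In the joint density $m!\prod_sg(z_s)$ of the sorted values, bound the factor at the upper end of each bad gap by $3\sqrt k$. Integrating over that gap then contributes $1/k$. The other $m-b$ values remain ordered and contribute $1/(m-b)!$. The conditional expectation in (9) is thus at most $(3m/\sqrt k)^b$.

Cut the permutation at the positions that are not bad, and sort each piece according to a fixed linear extension. The result is a linear extension. To recover the permutation from it, we need the bad positions and the order within each piece. Each of these has at most $m^b$ possibilities, because the piece sizes $d$ satisfy $\sum(d-1)=b$ and $d!\le m^{d-1}$. So at most $Em^{2b}$ permutations have $b$ bad positions, and

$$\frac E{m!}\le\binom{2k}{k}^m\lambda(D)\le\frac E{m!}\sum_{b\ge0}\Big(\frac{3m^3}{\sqrt k}\Big)^b=\frac{2E}{m!}.$$

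Since $n$ is polynomial in $m$, the result follows. $\square$

## 5. Conclusions

Deterministic bounds on the likelihood of a DAG can be made asymptotically exact in quasi-polynomial time, provided that the total weight reachable from each product is at most a polylogarithmic multiple of its own weight. For general DAGs this extends the range from $\Delta=o(n^{-2})$ to $\Delta\le\mathrm{polylog}(n)/n$.

Two questions remain. The first is whether polynomial time suffices in this range. The second is whether the condition on the weights can be dropped. By Proposition 2, that would include a deterministic quasi-polynomial approximation scheme for the linear extensions of all partial orders.
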